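# Global Convergence of Untied Burer-Monteiro Optimization for Nearly Orthogonal Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor problems are commonly solved by gradient descent on the factors, yet little is known about this method from a random start. We analyze the parameterization $f(U\circ V\circ W)$ with exactly $r$ components, a small Gaussian initialization and a small stepsize, when the minimizer of $f$ is a symmetric third-order tensor of rank $r$. For least squares, almost every initialization recovers all factors once it is scaled down enough, provided the Gram matrix of the normalized factors is within a small constant of the identity in spectral norm. The constant depends only on the spread of the weights, so this covers random tensors of rank a small constant times the dimension $n$. The required scale is not quantified in this regime. The proof rests on a landscape theorem for the residuals left by fitting a subset of the factors. For a general strongly convex $f$, we prove recovery in polynomial time with probability $1-\beta$ when the condition number of $f$ and the Gram matrix are within $\mathrm{poly}(\beta/r)$ of one and of the identity, however large $n$ is. The symmetric parameterization $f(U\circ U\circ U)$ has no such dimension-free guarantee, even for $r=1$.

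## 1 Introduction

Many estimation tasks on multiway data, from source separation to the learning of latent variable models, take the form
$$\operatorname*{minimize}_{T\in\mathbb R^{n\times n\times n}} f(T)\quad\text{subject to}\quad \operatorname{rank}(T)\le r,$$
where $f$ is convex and the rank is the CP rank. Following Burer and Monteiro (2003), one removes the constraint by writing $T$ in terms of its factors and running gradient descent on them. For matrices, a well-conditioned $f$ with a low-rank minimizer gives a factored problem without spurious local minima (Li, Zhu and Tang 2019).

For tensors, Li and Li (2022) proved linear convergence for a general well-conditioned $f$ from a warm start. Their global analysis treats the least-squares fit of a single component to an orthogonal tensor. This paper studies the case between their two results: all $r$ components are trained together from a random start, and the true factors are not orthogonal.

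### 1.1 Tied and Untied Burer-Monteiro Tensor Optimizations

As in Li and Li (2022), the minimizer of $f$ is symmetric:
$$T^\star=\sum_{p=1}^r a_p\otimes a_p\otimes a_p .$$
They use the *tied* parameterization $U\circ U\circ U$. We use the *untied* one, which is the usual CP model:
$$\Phi(X)=f(T(X)),\qquad T(X)=U\circ V\circ W=\sum_{j=1}^r u_j\otimes v_j\otimes w_j,\tag{1}$$
where $X=(U,V,W)$ consists of three $n\times r$ matrices. We add no regularizer, projection, restart or extra component. Proposition 1 shows that our convergence theorems are false for the tied parameterization.

### 1.2 Related Work

**Gradient methods from small initialization.** That small initialization makes components grow one at a time was described for matrices by Li, Luo and Lyu (2021) and for tensors by Razin, Maman and Cohen (2021). Wang et al. (2020) fit low-rank tensors with a modified, overparameterized gradient method. Ge et al. (2021) recover orthogonal tensors using polynomially many components, a regularizer and reinitializations, and leave non-orthogonal tensors as an open problem. Ren et al. (2025) learn orthogonal teacher networks with even activations using order $r\log r$ neurons.

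The closest work is Yarotsky, Golikov and Gusev (2026), who show that gradient flow on a diagonal tensor becomes a greedy matching as the initialization vanishes. A greedy selection rule also appears in Ben Arous, Gerbelot and Piccolo (2024) and in Ren et al. (2025). We borrow this picture for Theorem 2. It depends on the coordinates decoupling, which fails in the regime of Theorem 1.

**Landscapes and dedicated algorithms.** Benign landscapes are known for orthogonal tensors (Ge et al. 2015; Li and Li 2022). Sanjabi et al. (2019) treat the rank-one problem for non-orthogonal fourth-order tensors when rank times coherence is small, which for random factors means $r\lesssim\sqrt n$. The tensors considered here can already be decomposed by dedicated methods (Leurgans, Ross and Abel 1993; Anandkumar, Ge and Janzamin 2014). Our subject is what plain gradient descent does.

### 1.3 Main Contributions and Organization

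Our results concern symmetric targets with nearly orthogonal factors, small initializations and small stepsizes.

- For least squares, gradient descent at the exact rank recovers $T^\star$ almost surely as the initialization shrinks. The factors need only be within a *constant* of orthogonal in spectral norm, which allows random factors with $r\le cn$ (Theorem 1). To our knowledge, this is the first global guarantee for plain gradient descent on non-orthogonal third-order tensors of rank proportional to the dimension.
- For general objectives, recovery takes polynomial time when both the non-orthogonality and the excess of the condition number over one are inverse-polynomially small in $r$. Neither bound involves $n$ (Theorem 2).
- After any proper subset of the factors has been fitted, every second-order stationary point with positive value of the residual's rank-one problem lies near a missing factor (Theorem 3).

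**Organization.** Section 2 states the convergence results. Section 3 proves the landscape theorem, and Section 4 concludes. The remaining proofs are in the appendices.

## 2 Global Convergence

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\odot$ for the Hadamard product. For a tensor $R$, let $R(x,y,z)=\langle R,x\otimes y\otimes z\rangle$, and let $R[x]$ be the matrix $R(x,\cdot,\cdot)$. We also view $R$ as a cubic form in $\xi=(u,v,w)\in\mathbb R^{3n}$, with gradient
$$\nabla R(\xi)=\big(R(\cdot,v,w),\,R(u,\cdot,w),\,R(u,v,\cdot)\big).$$
The $j$-th *component* of $X$ is $\xi_j=(u_j,v_j,w_j)$. It satisfies $-\nabla_{\xi_j}\Phi(X)=\nabla R(\xi_j)$ with $R=-\nabla f(T(X))$.

Put $\ell_p=|a_p|$, $\hat a_p=a_p/\ell_p$, $A=[a_1\cdots a_r]$ and $\hat A=[\hat a_1\cdots\hat a_r]$. For $S\subseteq[r]$, the matrix $A_S$ consists of the columns indexed by $S$.

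**Assumption 1** (Near isometry). $1\le\ell_p\le\omega$ for all $p$, and $\|\hat A^\top\hat A-I\|\le\theta$.

**Assumption 2** (Conditioning). The function $f$ is $C^2$, is minimized at $T^\star$, and satisfies $I\preceq\nabla^2f\preceq(1+\delta)I$.

The lower bounds $1$ and $I$ are normalizations. The case $\delta=0$ is least squares. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $\omega$.

We initialize $\xi_j(0)=\varepsilon g_j$, where $g=(g_1,\dots,g_r)$ has independent standard Gaussian entries. A *trajectory* is either the gradient flow $\dot X=-\nabla\Phi(X)$ or gradient descent
$$X^{k+1}=X^k-\eta\nabla\Phi(X^k),\qquad 0<\eta\le\varepsilon^6 .$$
In the second case we set $X(k\eta)=X^k$ and interpolate linearly.

**Definition 1.** A trajectory *recovers $T^\star$ after time $t_0$* if it converges, its $r$ rank-one terms converge to the tensors $a_p^{\otimes3}$ in some order, and $\|T(X(t))-T^\star\|_F\le e^{-c(t-t_0)}$ for all $t\ge t_0$.

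### 2.1 Main Results

**Theorem 1.** For every $\omega\ge1$ there is $\theta_0>0$ such that the following hold under Assumptions 1 and 2 with $\theta\le\theta_0$.

1. Let $\delta=0$. For almost every $g$ there are $\varepsilon_0>0$ and $\tau<\infty$ such that, for all $\varepsilon\le\varepsilon_0$, every trajectory recovers $T^\star$ after time $\tau/\varepsilon$.
2. For each $\beta\in(0,1/2)$ there is $\delta_0>0$, depending only on $\beta$, $\omega$ and $A^\top A$, such that for $\delta\le\delta_0$ the same conclusion holds on a set of $g$ of probability at least $1-\beta$.

If the $\hat a_p$ are independent and uniform on the sphere and $r\le cn$, then $\theta\le\theta_0$ with probability at least $1-2e^{-cn}$ (Vershynin 2012, Theorem 5.58). Theorem 1 gives no bound on $\varepsilon_0$. The next result is quantitative, under a stronger requirement on $\theta$.

**Theorem 2.** Let $\beta\in(0,1/2)$, and let Assumptions 1 and 2 hold with
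$$\theta,\ \delta\le c(\beta/r)^{120},\qquad \varepsilon\le c(\beta/n)^{120}.$$
With probability at least $1-\beta$, every trajectory recovers $T^\star$ after time $Cr^2/(\beta\varepsilon)$.

With the largest allowed $\varepsilon$ and $\eta$, gradient descent therefore reaches error $\alpha\le 1/2$ in $\mathrm{poly}(n/\beta)\log(1/\alpha)$ iterations. We have not optimized the exponent.

For fixed $r$ and $\beta$, Theorem 2 tolerates a fixed $\delta>0$ in every dimension. The tied parameterization does not.

**Proposition 1.** Let $n\ge2$, $\delta\in[0,1]$ and $T^\star=a^{\otimes3}$ with $|a|=1$. There is a quadratic $f$ satisfying Assumption 2 for which the gradient flow of $f(u^{\otimes3})$, started from $u(0)\sim N(0,\varepsilon^2I)$, satisfies
$$\limsup_{\varepsilon\to0}\ \mathbb P\big(u(t)\to a\big)\le\tfrac12\exp\big(-\delta\sqrt{n-1}/70\big).$$

To prove Theorem 1, we show that at almost all times the large components sit at a fit of some subset $S$ of the factors. The small components ascend the cubic form of the residual. This ascent preserves volume, which forces one of them to blow up, almost surely along a second-order stationary direction. The main difficulty is to show that this direction points to a missing factor.

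## 3 Global Landscape of the Residuals

The fit of $S$ is biased by the missing factors, so its residual differs from $\sum_{p\notin S}a_p^{\otimes3}$. An absolute bound on the difference is not enough, because a stationary point can have an arbitrarily small value and still attract a growing component. We instead bound the error in each direction *relative to the residual's slice in that direction*.

### 3.1 Main Results

**Theorem 3.** Let Assumption 1 hold with $\theta\le c$, and let $S\subsetneq[r]$. Suppose that $U=[u_i]_{i\in S}$ satisfies $\|U-A_S\|\le\theta$, and that $R=T^\star-U\circ U\circ U$ satisfies the stationarity equations $R(\cdot,u_i,u_i)=0$ for $i\in S$. Then:

1. For all $x\in\mathbb R^n$ and $i\in S$,
$$|\langle u_i-a_i,x\rangle|\le C\theta\,\|R[x]\|.\tag{2}$$
2. Let $\xi$ be a critical point of $R(\xi)$ on the unit sphere of $\mathbb R^{3n}$, with $R(\xi)>0$ and negative semidefinite Riemannian Hessian. Then, for some $p\notin S$ and signs with $s_1s_2s_3=1$,
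$$\big|\sqrt3\,\xi-(s_1\hat a_p,s_2\hat a_p,s_3\hat a_p)\big|\le C\sqrt\theta .$$

Lemma 1 below supplies such a $U$ for every $S$, after $\theta$ is enlarged by a constant factor.

### 3.2 Proof of Theorem 3

Stationarity reads $U(U^\top U\odot U^\top U)=A(A^\top U\odot A^\top U)$, and $U^\top U\odot U^\top U$ is invertible for small $\theta$. Hence $u_i=a_i+\sum_jE_{ij}a_j$ for an $r\times r$ matrix $E$ with $\|E\|\le C\theta$, whose rows outside $S$ we set to zero. Let $d_i$ be the norm of row $i$ of $E$.

Put $Q=I+E$ and $F=Q^{-1}-I$. Then $F=-EQ^{-1}=-Q^{-1}E=-E-EF$. So row $i$ of $F$ has norm in $[d_i/2,2d_i]$, and $F_{ii}=-E_{ii}+O(\theta d_i)$.

Given $x$, let $t=A^\top x$. Every $t\in\mathbb R^r$ arises in this way. Let $s_i=(Qt)_i$ for $i\in S$ and $s_i=0$ otherwise. Writing $D_t=\operatorname{diag}(t)$, we have
$$R[x]=A\,M\,QA^\top,\qquad M=D_t(I+F)-(I+E)^\top D_s .$$
In particular $\|M\|\le C\|R[x]\|$. For $i\in S$ and $j\ne i$,
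$$M_{ii}=t_i(1+F_{ii})-(1+E_{ii})s_i=t_i(F_{ii}-E_{ii})-(1+E_{ii})(Et)_i,\tag{3}$$
$$M_{ij}=t_iF_{ij}-E_{ji}s_j.\tag{4}$$

Stationarity gives $(A^\top u_i)^\top M(QA^\top u_i)=0$. The matrices with columns $A^\top u_i/\ell_i^2$ and $QA^\top u_i/\ell_i^2$ are both within $C\theta$, in spectral norm, of the corresponding columns of the identity. Therefore
$$\max_{i\in S}|M_{ii}|\le C\theta\|M\|,\qquad \Big(\sum_{i\in S}M_{ii}^2\Big)^{1/2}\le C\theta\|M\|_F.\tag{5}$$

**Step 1: columns of $E$ are smaller than the matching rows.** Let $t$ be supported on $S$. Then $s=t+Et$ and $M=D_tF-E^\top D_t-Q^\top D_{Et}$, so
$$\|M\|_F\le3|d\odot t|+2|Et|.$$
First take $t=e_j$ with $j\in S$. By (3), $M_{ii}=-(1+E_{ii})E_{ij}$ for $i\in S\setminus\{j\}$, and $M_{jj}=-3E_{jj}+O(\theta d_j)$. Now (5) gives $|Ee_j|\le C\theta(d_j+|Ee_j|)$, and hence
$$|Ee_j|\le C\theta d_j,\qquad |E_{jj}|+|F_{jj}|\le C\theta d_j\qquad(j\in S).\tag{6}$$
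For any $t$ supported on $S$, equations (3), (5) and (6) give $|Et|\le C\theta(|d\odot t|+|Et|)$. Since $F=-Q^{-1}E$, we obtain
$$|Ft|\le C\theta\,|d\odot t|\qquad\text{for all } t \text{ supported on } S.\tag{7}$$

**Step 2: the two terms in (4) cannot cancel.** For arbitrary $t$, we claim that
$$\max_{i\in S}d_i|t_i|\le C\|M\|.\tag{8}$$
Let $i$ attain the maximum, which we may assume positive. Put $J=\{j\in S:|t_j|\ge|t_i|\}$, so $i\in J$. By maximality, $d_j\le d_i$ on $J$. By (7), the part of row $i$ of $F$ indexed by $J$ then has norm at most $C\theta d_i$.

For $j\notin J$, equation (4) gives $t_iF_{ij}=M_{ij}+E_{ji}s_j$. Here $s_j=0$ if $j\notin S$. If $j\in S\setminus J$, then $|s_j|\le2|t_i|+\|M\|$ by (3) and (5). Using (6) for column $i$ of $E$, we find
$$\tfrac12d_i|t_i|\le C\theta d_i|t_i|+\|M\|+C\theta d_i\big(2|t_i|+\|M\|\big).$$
This proves (8) for small $\theta$. Finally, $\langle u_i-a_i,x\rangle=(Et)_i$ for each $i\in S$, and (3), (5), (6) and (8) give
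$$|(Et)_i|\le2|M_{ii}|+C\theta d_i|t_i|\le C\theta\|M\|.$$
This proves (2).

**Step 3: stationary points.** Let $\xi$ be as in part 2. Pairing $\nabla R(\xi)=3R(\xi)\xi$ with each block of $\xi$ shows that $\sqrt3\,\xi=(x,y,z)$ for unit vectors $x,y,z$. Put $\sigma=R(x,y,z)>0$.

We have $\nabla^2R(\xi)\xi=6R(\xi)\xi$, and the Hessian condition says $\nabla^2R(\xi)\preceq3R(\xi)I$ on $\xi^\perp$. So for all $x',y',z'$,
$$
\begin{aligned}
&2\big[R(x,y',z')+R(x',y,z')+R(x',y',z)\big]\\
&\qquad\le\sigma\Big[|x'|^2+|y'|^2+|z'|^2+\tfrac13\big(\langle x,x'\rangle+\langle y,y'\rangle+\langle z,z'\rangle\big)^2\Big].
\end{aligned}\tag{9}
$$
Taking $x'=0$ gives $\|R[x]\|\le\frac53\sigma$, and the same bound holds for $R[y]$ and $R[z]$. This two-sided bound is where we need $y'$ and $z'$ to vary independently.

Expand
$$a_i^{\otimes3}-u_i^{\otimes3}=(a_i-u_i)\otimes a_i\otimes a_i+u_i\otimes(a_i-u_i)\otimes a_i+u_i\otimes u_i\otimes(a_i-u_i),$$
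evaluate at $(x,y,z)$, and sum over $S$. By (2) and Cauchy–Schwarz, the sum is $O(\theta\sigma)$. With $x_p=\langle\hat a_p,x\rangle$, and likewise for $y$ and $z$, we obtain
$$(1-C\theta)\sigma\le\sum_{p\in P}\ell_p^3\,x_py_pz_p,\qquad P=\{p\notin S:x_py_pz_p>0\}.\tag{10}$$

For $p\notin S$ we have $M_{pp}=t_p$, while $A^\top\hat a_p$ and $QA^\top\hat a_p$ both equal $\ell_pe_p+O(\theta)$. Hence $R(x,\hat a_p,\hat a_p)=\ell_p^3x_p+O(\theta\sigma)$, and similarly for $y$ and $z$.

For $p\in P$, apply (9) with $x'=\operatorname{sign}(x_p)\hat a_p$, $y'=\operatorname{sign}(y_p)\hat a_p$ and $z'=\operatorname{sign}(z_p)\hat a_p$. With $m_p=(|x_p|+|y_p|+|z_p|)/3$, this yields
$$\ell_p^3m_p\le\sigma\Big(\frac{1+m_p^2}{2}+C\theta\Big).$$
Since $x_py_pz_p\le m_p^3$ and $\sum_pm_p^2\le1+\theta$, inequality (10) gives
$$1-C\theta\le\tfrac12+\tfrac12\max_{p\in P}m_p^2 .$$
So some $p\in P$ has $m_p\ge1-C\theta$. Then $|x_p|,|y_p|,|z_p|\ge1-C\theta$, which proves part 2. ∎

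## 4 Conclusion

With untied factors and a vanishing initialization, gradient descent at the exact rank decomposes symmetric third-order tensors whose factors are within a constant of orthogonal. Under a stronger near-orthogonality requirement it does so in polynomial time, also for general objectives whose condition number is close to one in terms of $r$ but not $n$. We have not obtained a polynomial bound on the initialization scale when $r$ is proportional to $n$. Nonsymmetric and overcomplete targets also remain open.

## Appendix A. Proof of Theorem 1

We choose constants $\rho_0$, $\rho$ and $\theta_0$ in this order, each sufficiently small in terms of $\omega$ and the previous ones. Constants that multiply $\rho_0$, $\rho$ or $\rho^2$ do not depend on that quantity. We assume $\theta\le\theta_0$ and $\delta\sqrt r\le\theta_0$.

The dynamics commute with permuting the components and with flipping the signs of two of the three vectors in a component. We use both operations freely. Let $\mathcal C_p(\alpha)$ be the set of nonzero $\xi$ within angle $\alpha$ of one of the four vectors $(s_1\hat a_p,s_2\hat a_p,s_3\hat a_p)$ with $s_1s_2s_3=1$.

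For a triple $Y=(U,V,W)$ with columns indexed by $S$, let $\|Y\|$ be the largest of the three spectral norms. Put $Y_S^\star=(A_S,A_S,A_S)$ and $\mathcal N_S=\{Y:\|Y-Y_S^\star\|\le\rho_0\}$. Define $G_S(Y)=f(T(Y))+B(Y)$, where
$$B(Y)=\frac18\sum_{i\in S}\ell_i^2\Big[(|u_i|^2-|v_i|^2)^2+(|v_i|^2-|w_i|^2)^2+(|w_i|^2-|u_i|^2)^2\Big].$$
This balancing term, familiar from matrix problems (Tu et al. 2016), appears only in the analysis. The following four lemmas are proved in Appendix C.

**Lemma 1** (Partial fits). On $\mathcal N_S$ we have $\frac14I\preceq\nabla^2G_S\preceq CI$, and $G_S$ has a critical point $Y_S$ with $\|Y_S-Y_S^\star\|\le C(\theta+\delta\sqrt r)$. For least squares, $Y_S$ has the form $(U,U,U)$, and its residual $R_S^{\rm ls}=T^\star-U\circ U\circ U$ satisfies $R_S^{\rm ls}(\cdot,u_i,u_i)=0$. In general, $R_S=-\nabla f(T(Y_S))$ satisfies $\|R_S-R_S^{\rm ls}\|_F\le C\delta\sqrt r$.

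**Lemma 2** (Cones). Let $p\notin S$ and $R_Y=T^\star-T(Y)$, where $\|Y(t)-Y_S^\star\|\le2\rho$. Suppose that
$$\dot\xi=\nabla R_Y(\xi)-\mu\xi+b,\qquad|b|\le\rho^2|\xi|^2,$$
for a scalar function $\mu(t)$. Then $\mathcal C_p(\alpha)$ is forward invariant for each $\alpha\in[\rho/4,\rho]$, and inside it
$$\tfrac{d}{dt}|\xi|=\big(\ell_p^3/\sqrt3+O(\rho^2)\big)|\xi|^2-\mu|\xi| .$$

We say that a trajectory is in *stage $S$* if $|S|$ of its components form a triple $Y$ with $\|Y-Y_S\|_F\le\varepsilon$, and the others, called *dormant*, have norm at most $\sqrt\varepsilon$.

**Lemma 3** (Activation). Let $\Lambda\ge r+\max_j|g_j|$ and $\varepsilon\le c\Lambda^{-10}$, and consider times $t\le\Lambda/\varepsilon$. Suppose the trajectory is in stage $S$ and has satisfied $\|X\|\le4\omega$ so far. Then the following hold, and $\|X\|\le4\omega$ persists in each case.

(a) The stage lasts as long as the dormant components have norm at most $\sqrt\varepsilon$. During it, $\|\nabla f(T(X))+R_S\|_F\le C\varepsilon$.

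(b) Suppose a dormant component has norm $\sqrt\varepsilon$ and lies in $\mathcal C_p(\rho)$ with $p\notin S$, while the other dormant components have norm at most $2\Lambda\varepsilon$. Then it joins $Y$, and stage $S\cup\{p\}$ begins within time $C\varepsilon^{-1/2}$. Meanwhile the other dormant components move by at most $C\Lambda^2\varepsilon^{3/2}$.

(c) If $S=[r]$, the trajectory recovers $T^\star$ after the current time.

**Lemma 4** (Blow-up). Let $R\ne0$. For almost every initial point, the solution of $h'=\nabla R(h)$ blows up in finite time. Its direction converges to a critical point of $R$ on the unit sphere with positive value and negative semidefinite Riemannian Hessian.

### A.1 Reduction to the Dormant Components

This reduction is also used for Theorem 2. Split $g_j=g_j^\parallel+g_j^\perp$ by projecting each of its three blocks onto $\operatorname{span}(A)$. For a dormant component, put
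$$h_j(\tau)=\varepsilon^{-1}\xi_j(\tau/\varepsilon)-g_j^\perp,\qquad\text{so that}\quad h_j(0)=g_j^\parallel .$$

Let $\bar R_S$ be deterministic *reference tensors* in $\operatorname{span}(A)^{\otimes3}$, and suppose $D_S=R_S-\bar R_S$ satisfies $\|D_S\|_F\le\kappa$. Then
$$\nabla R_S(g_j^\perp+h)=\nabla\bar R_S(h)+\nabla D_S(g_j^\perp)+\nabla^2D_S(g_j^\perp)h+\nabla D_S(h).$$
The three blocks of $g_j^\perp$ are independent and centered, with covariance at most $I$. Hence
$$\mathbb E\big[|\nabla D_S(g_j^\perp)|^2+\|\nabla^2D_S(g_j^\perp)\|_F^2\big]\le9\kappa^2 .\tag{11}$$
This bound is the reason that the condition on $\delta$ does not involve $n$.

Let $S_0,\dots,S_{r-1}$ be any sets determined by $g^\parallel$, and therefore independent of $g^\perp$. Define
$$\nu=C\big(\kappa r/\sqrt\beta+\Lambda^2\sqrt\varepsilon\big),\tag{12}$$
and assume $\nu\le c\rho^2$. With conditional probability at least $1-\beta/2$, and surely if $\kappa=0$, the following hold for these sets and for $\tau\le\Lambda$.

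- **(P1)** In stage $S$, each dormant component obeys $h_j'=\nabla\bar R_S(h_j)+b_j$ with $|b_j|\le\nu(1+|h_j|^2)$.
- **(P2)** Suppose that in stage $S$ some $h_j$ lies in $\mathcal C_p(\rho/2)$ with $p\notin S$ and $|h_j|\ge L\ge1$, and that the other dormant $h_i$ keep norm at most $\Lambda$. Then the stage ends within $\tau$-time $C/L$. After a gap of length at most $\nu$, stage $S\cup\{p\}$ begins with $j$ no longer dormant. The other $h_i$ move by at most $\nu$ in the gap.

Property (P1) follows from Lemma 3(a) and Markov's inequality applied to (11) for the $r^2$ pairs $(S_m,j)$. For (P2), Lemma 2 with $Y=Y_S$ and $\mu=0$ keeps $h_j$ in $\mathcal C_p(\rho/2)$ and gives $|h_j|'\ge|h_j|^2/2$. Thus $|\xi_j|$ reaches $\sqrt\varepsilon$ within $\tau$-time $C/L$. At that moment $\xi_j\in\mathcal C_p(\rho)$, because $|g_j^\perp|\le\Lambda\le c\rho\,\varepsilon^{-1/2}$. Lemma 3(b) gives the rest.

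### A.2 Completion of the Proof

Take $\bar R_S=R_S^{\rm ls}$, so that $\kappa=C\delta\sqrt r$. These tensors lie in $\operatorname{span}(A)^{\otimes3}$ by the first paragraph of Section 3.2. They are nonzero for $S\ne[r]$, because $T^\star$ has rank $r$.

Define an *ideal process* in $\operatorname{span}(A)^3$ as follows. Start with $S=\emptyset$ and $\bar h_j(0)=g_j^\parallel$. Let all remaining vectors follow $\bar h'=\nabla\bar R_S(\bar h)$ until the first blow-up. If exactly one vector blows up, and it eventually stays in $\mathcal C_p(\rho/4)$ for some $p\notin S$, remove it, add $p$ to $S$, and continue. Call $g^\parallel$ *regular* if this happens $r$ times, at times $\tau_1<\dots<\tau_r$.

**Almost every $g^\parallel$ is regular.** Suppose the first $m$ removals occur almost surely. Fix the labels of the removed vectors and condition on their initial values. This determines the first $m$ times and sets. The other vectors at time $\tau_m$ are then the images of their initial values under a fixed composition of flow maps, which is a diffeomorphism on its open domain. Their joint law on this event is therefore absolutely continuous.

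By Lemma 4 and Theorem 3, applied in $\operatorname{span}(A)$, each of these vectors would almost surely blow up under the current residual. Its limiting direction is within angle $C\sqrt\theta<\rho/4$ of a missing factor. The blow-up time is homogeneous of degree $-1$ in the initial point, so its level sets are null and ties have probability zero. Hence removal $m+1$ occurs almost surely.

**A regular ideal process is stable.** Fix a regular $g^\parallel$. Take $\Lambda$ larger, by at least one, than $\tau_r$ and than the norm of each ideal vector before the stage in which it is removed. Consider any process that satisfies (P1) and (P2) and starts within $\nu$ of $g^\parallel$. We claim that, as $\nu\to0$, it visits the same sets as the ideal process, and enters the $m$-th of them at time $\tau_m+o(1)$ with dormant vectors $\bar h_j(\tau_m)+o(1)$.

This holds for $m=0$ with $\tau_0=0$. Assume it for $m$, and fix a large $L$. Choose $\tau\in(\tau_{m+1}-1/L,\tau_{m+1})$ at which the next ideal vector to be removed lies in $\mathcal C_p(\rho/4)$ and has norm at least $2L$. By (P1) and Gronwall's inequality, the actual vectors are within $o(1)$ of the ideal ones at time $\tau$.

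So (P2) applies, and the next stage begins within time $C/L+\nu$. Over this interval the other vectors have speed bounded independently of $L$, apart from the displacement $\nu$ in the gap. Letting $\nu\to0$ and then $L\to\infty$ proves the claim.

Thus there is $\nu_0>0$ such that stage $[r]$ is reached by time $\tau_r+1$ whenever $\nu\le\nu_0$. Lemma 3(c) then gives recovery. The Lipschitz constants used above depend only on the ideal process, so $\nu_0$ does not depend on $n$.

If $\delta=0$, then $\kappa=0$ and $\nu\to0$ as $\varepsilon\to0$. This proves part 1.

For part 2, choose a compact set of regular points with probability at least $1-\beta/2$. The stability claim allows a small error in the starting point, so a finite cover gives a single $\nu_0$ for this set. Up to isometry, the ideal process depends on the target only through $A^\top A$. Choose $\delta_0$ so that $\delta_0\sqrt r\le\theta_0$ and the first term of (12) is at most $\nu_0/2$. The second term is at most $\nu_0/2$ for small $\varepsilon$. ∎

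## Appendix B. Proof of Theorem 2 and Proposition 1

### B.1 Proof of Theorem 2

Let $o_1,\dots,o_r$ be the orthonormal columns of $\hat A(\hat A^\top\hat A)^{-1/2}$. Use Section A.1 with
$$\bar R_S=\sum_{p\notin S}\ell_p^3\,o_p^{\otimes3}.$$
By Lemma 1 we may take $\kappa=C\sqrt r(\theta+\delta)$. Under $\bar R_S$, the three coordinates of a vector along $o_p$ are constant if $p\in S$. If $p\notin S$, they obey
$$(x,y,z)'=\lambda(yz,\,xz,\,xy),\qquad\lambda=\ell_p^3.\tag{13}$$
Let $t_{pj}$ be the blow-up time of (13) started from the coordinates of $g_j$ along $o_p$. These $r^2$ initial triples are independent standard Gaussians.

Put $K=Cr^2/\beta$ with $C$ large. With probability at least $1-\beta/4$, the following all hold: every $|g_j|$ is at most $K\sqrt n$, every initial triple has norm at most $K$, and all pairwise sums and differences within each triple have modulus at least $1/K$. We work on this event.

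**One triple.** The differences of $x^2,y^2,z^2$ are conserved by (13). By symmetry we may therefore assume $z>\max(|x|,|y|)$ at all times. The sum $s=x+y$ satisfies $s'=\lambda zs$ and $|s|\le2z$. Together with $z'\le\lambda z^2$, this gives
$$\frac{c}{K}\le t_{pj}\le2K,\qquad \exp\Big(\int_0^\tau\lambda z\Big)=\frac{s(\tau)}{s(0)}\le2Kz(\tau).\tag{14}$$
When $z$ first reaches $2K$ we have $xy>0$. From then on $xy\ge z^2-K^2\ge z^2/2$, so
$$z(\tau)\le\max\big\{2K,\ 2/(t_{pj}-\tau)\big\}.\tag{15}$$

**Separation.** The time $t_{pj}$ is a function of the initial direction divided by the initial norm. Hence $\log t_{pj}$ has a bounded density. By independence and (14), all the $t_{pj}$ differ pairwise by at least $K^{-3}$, except with probability $Cr^4K^{-2}\le\beta/4$.

Match factors to components greedily: select the pair $(p,j)$ with the smallest $t_{pj}$, delete $p$ and $j$, and repeat. This determines $S_0,\dots,S_{r-1}$ from $g^\parallel$. Take $L=K^4$ and $\Lambda=K^4\sqrt n$. Since $r\le n$, the hypotheses of the theorem give $\varepsilon\le c\Lambda^{-10}$ and $\nu\le K^{-21}$.

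**Tracking.** We show by induction that the trajectory follows this matching, and that for each selected pair the old stage ends and the new one begins within $K^{-3}/4$ of $t_{pj}$.

Compare the actual triples of the $h_j$ with the solutions of (13). Track a selected triple until its ideal $z$ reaches $L$, which happens within $2/L$ of $t_{pj}$. Track every other triple until its factor is added to $S$ or (P2) is invoked for its component. By separation and (15), these other ideal triples have $z\le3K^3$ while tracked.

As long as all deviations are at most $1/K$, the tracked vectors satisfy $|h_j|\le CK^4$. The errors in (P1), over a time of at most $2K+1$, and the errors from at most $r$ gaps then total at most $C\nu K^9$. This also bounds the total drift of the coordinates in $S$ and of those outside $\operatorname{span}(A)$.

In the maximum norm, the right side of (13) changes by at most $\lambda(2z+1/K)$ times the deviation. By (14), Gronwall's inequality amplifies the errors by at most $C(2KL)^2=CK^{10}$. The deviations are therefore at most $C\nu K^{19}<1/K$, which closes the bootstrap.

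When a selected ideal triple reaches $z=L$, its three entries have moduli within $1$ of $L$ and positive product. The rest of $h_j$ has norm at most $C\sqrt rK^3$, as do the other dormant vectors. So $h_j\in\mathcal C_p(\rho/2)$, and (P2) starts the next stage within time $C/L+\nu\le K^{-3}/4$. This completes the induction.

Stage $[r]$ is thus reached by time $(2K+1)/\varepsilon$, and Lemma 3(c) applies. The total failure probability is at most $\beta$. ∎

### B.2 Proof of Proposition 1

Write $z=\langle a,u\rangle$ and $y=|u-za|$. Let $Z$ be the symmetric tensor with $Z(u,u,u)=\sqrt{3/(n-1)}\,zy^2$. Then $\|Z\|_F=1$ and $\langle Z,T^\star\rangle=0$. Define
$$f(T)=\tfrac12\|T-T^\star\|_F^2-\tfrac\delta3\langle T-T^\star,T^\star\rangle\langle T-T^\star,Z\rangle .$$
Its Hessian has spectrum in $[1-\delta/3,1+\delta/3]$, so a positive multiple of $f$ satisfies Assumption 2. Taking that multiple only rescales time.

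With $\gamma=\delta/\sqrt{3(n-1)}$, the flow is
$$\dot z=-3|u|^4z+3z^2-\gamma(1-4z^3)y^2,\qquad \dot y=-3|u|^4y-2\gamma(1-z^3)zy .$$
The half-space $z\le0$ is invariant. For $0\le z\le1/2$, the ratio $q=z/y$ satisfies
$$\dot q\le y\,(5q^2-\gamma/2),\qquad \dot z\le y^2(3q^2-\gamma/2).$$
So if $z\le1/2$ and $q<\sqrt{\gamma/10}$ initially, then $z\le1/2$ forever.

The first condition holds with probability tending to one as $\varepsilon\to0$. By the Gaussian tail bound, the second fails with probability at most
$$\tfrac12\,\mathbb E\,e^{-\gamma\chi^2_{n-1}/20}=\tfrac12(1+\gamma/10)^{-(n-1)/2}\le\tfrac12e^{-\delta\sqrt{n-1}/70}.\qquad∎$$

## Appendix C. Proof of Lemmas 1–4

We use $\|P\odot P'\|_\bullet\le\|P\|\,\|P'\|_\bullet$, where $\|\cdot\|_\bullet$ is either the spectral or the Frobenius norm (Horn and Johnson 1991, Section 5.5). It implies $\|H\circ V\circ W\|_F\le\|H\|_F\|V\|\|W\|$. So $Y\mapsto T(Y)$ is $C$-Lipschitz in Frobenius norm on $\{\|Y\|\le5\omega\}$.

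Write $f(T)=\frac12\|T-T^\star\|_F^2+\psi(T)$. On the same set,
$$\|\nabla^2\psi\|\le\delta,\qquad\|\nabla\psi(T(Y))\|_F\le C\delta\sqrt r .\tag{16}$$

### C.1 Proof of Lemma 1

First let $\delta=0$, and put $\Sigma=\operatorname{diag}(\ell_i)_{i\in S}$. Then
$$
\begin{aligned}
\nabla_UG_S={}&U(V^\top V\odot W^\top W)-A(A^\top V\odot A^\top W)\\
&+\tfrac12U\big[I\odot(2U^\top U-V^\top V-W^\top W)\big]\Sigma^2,
\end{aligned}\tag{17}
$$
and the other two blocks are obtained by permuting $U,V,W$.

Let $A^\circ=[\ell_1o_1\cdots\ell_ro_r]$, with $o_p$ as in Section B.1, so that $\|A-A^\circ\|\le C\theta$. If $A$ is replaced by $A^\circ$ and $U=V=W=A_S^\circ$, then (17) vanishes. Its derivative at that point is the operator $\mathcal D$ that acts on column $i$ of each of the three matrices by
$$h\mapsto\ell_i^4\big(h+2\langle o_i,h\rangle o_i\big).$$
We have $I\preceq\mathcal D\preceq3\omega^4I$. With $O=[o_i]_{i\in S}$, the inverse is $H\mapsto\big(H-\frac23O(I\odot O^\top H)\big)\Sigma^{-4}$, which is also bounded for the spectral norm.

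The derivative of (17) is a fixed sum of ordinary and Hadamard products of matrices. Replacing one factor at a time shows that, for $Y\in\mathcal N_S$ and both norms,
$$\|(\nabla^2G_S(Y)-\mathcal D)H\|_\bullet\le C(\rho_0+\theta)\|H\|_\bullet,\qquad\|\nabla G_S(Y_S^\star)\|\le C\theta .$$
The Frobenius version gives $\frac12I\preceq\nabla^2G_S\preceq CI$. The spectral version shows that $Y\mapsto Y-\mathcal D^{-1}\nabla G_S(Y)$ is a $\frac12$-contraction of $\mathcal N_S$ into itself. Its fixed point is the unique critical point in $\mathcal N_S$, and it lies within $C\theta$ of $Y_S^\star$.

Both $G_S$ and $\mathcal N_S$ are invariant under permuting $U,V,W$, so the three matrices coincide at the fixed point. There $\nabla B=0$, which gives the stationarity equations.

For general $f$, (16) changes the gradient and the Hessian of $G_S$ by at most $C\delta\sqrt r$. So $G_S$ remains $\frac14$-strongly convex, and its critical point moves by at most $C\delta\sqrt r$ in Frobenius norm. The bound on $R_S-R_S^{\rm ls}$ follows from this and (16). ∎

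### C.2 Proof of Lemma 2

Let $\mathbf a=(\hat a_p,\hat a_p,\hat a_p)/\sqrt3$. Write
$$\hat\xi=\xi/|\xi|=(u,v,w)=\mathbf a\cos\phi+\mathbf h\sin\phi,$$
where $\phi\le\rho$ and $\mathbf h\perp\mathbf a$ is a unit vector. We have
$$R_Y(\cdot,v,w)=A(A^\top v\odot A^\top w)-U(V^\top v\odot W^\top w).$$
The vectors $V^\top v$ and $W^\top w$ have norm $O(\rho)$. So do $A^\top v$ and $A^\top w$ once entry $p$ is removed. Thus $\nabla R_Y(\hat\xi)=\nabla(a_p^{\otimes3})(\hat\xi)+O(\rho^2)$.

Let $k_1,k_2,k_3$ be the inner products of the three blocks of $\mathbf h$ with $\hat a_p$. They sum to zero, so block $i$ of $\nabla R_Y(\hat\xi)$ equals $\ell_p^3(\frac13-\phi k_i/\sqrt3)\hat a_p+O(\rho^2)$. Consequently,
$$\langle\nabla R_Y(\hat\xi),\mathbf a\rangle=\frac{\ell_p^3}{\sqrt3}+O(\rho^2),\qquad\langle\nabla R_Y(\hat\xi),\mathbf h\rangle=-\frac{\ell_p^3\phi}{\sqrt3}\sum_ik_i^2+O(\rho^2).$$
These give the formula for $\frac d{dt}|\xi|$. They also give $\dot\phi\le|\xi|(-\phi/2+C\rho^2)$, which is negative for $\phi\in[\rho/4,\rho]$. ∎

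### C.3 Proof of Lemma 3

On $\{\|X\|\le5\omega\}$, both the norm and the Lipschitz constant of $\nabla\Phi$ are at most $C\sqrt r$. So every trajectory obeys
$$\|\dot X+\nabla\Phi(X)\|_F\le Cr\varepsilon^6\le\varepsilon^5 .$$
The exact flow conserves the differences of $|u_j|^2,|v_j|^2,|w_j|^2$. These differences therefore stay below $2\Lambda^2\varepsilon^2$ in modulus over the times considered.

**(a)** The dormant components contribute a tensor of norm at most $r\varepsilon^{3/2}$, and $\|\nabla B(Y)\|_F\le C\sqrt r\Lambda^2\varepsilon^2$. Hence $\|\dot Y+\nabla G_S(Y)\|_F\le\varepsilon/8$. By strong convexity,
$$\tfrac d{dt}\|Y-Y_S\|_F\le-\tfrac14\|Y-Y_S\|_F+\varepsilon/8\tag{18}$$
while $Y\in\mathcal N_S$. This preserves $\|Y-Y_S\|_F\le\varepsilon$, and the bound on $\nabla f$ follows.

**(b)** On $\{\|X\|\le5\omega\}$, the trilinear form $\nabla f(T(X))$ is bounded by $C$ on unit vectors. The other dormant components therefore obey $|\dot\xi_i|\le C|\xi_i|^2+\varepsilon^5$. In time $C\varepsilon^{-1/2}$ they move by at most $C\Lambda^2\varepsilon^{3/2}$.

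Let $\xi=(u,v,w)$ be the growing component. Consider the period in which
$$\xi\in\mathcal C_p(\rho),\qquad\|Y-Y_S\|_F\le\rho,\qquad\sqrt\varepsilon\le|\xi|\le\sqrt3(\ell_p-\rho).$$
The self-interaction of $\xi$ is
$$\big(|v|^2|w|^2u,\ |u|^2|w|^2v,\ |u|^2|v|^2w\big)=\tfrac19|\xi|^4\xi+O(\Lambda^2\varepsilon^2|\xi|^3).$$
Together with (16), this shows that Lemma 2 applies with $\mu=|\xi|^4/9$. So $\xi$ stays in the cone, and $y=|\xi|/\sqrt3$ obeys
$$\dot y=y^2\big(\ell_p^3-y^3+O(\rho^2)\big)\ge\rho y^2/2 .$$

The force of $\xi$ on $U$ is $-u(V^\top v\odot W^\top w)^\top+O(\delta)$, which has Frobenius norm $O(\rho^2)$. The same holds for $V$ and $W$. Thus (18) holds with an extra term $C\rho^2$, and $\|Y-Y_S\|_F\le C\rho^2<\rho$. The period therefore ends with $y=\ell_p-\rho$, within time $C\varepsilon^{-1/2}$.

At that moment $|\xi-(a_p,a_p,a_p)|\le C\rho$. Put $S'=S\cup\{p\}$ and $Y'=(Y,\xi)$. The estimates above give $\|Y'-Y_{S'}^\star\|\le C\rho$ and $\|\nabla G_{S'}(Y')\|_F\le C\rho$. Strong convexity on $\mathcal N_{S'}$ then gives $\|Y'-Y_{S'}\|_F\le C\rho$.

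The Frobenius ball of this radius about $Y_{S'}$ lies in $\mathcal N_{S'}$. By (18) for $S'$, the distance falls to $\varepsilon$ within a further time $C\log(1/\varepsilon)$.

**(c)** Here $Y_{[r]}=X^\star=(A,A,A)$. Put $\Delta=\Phi-f(T^\star)$. For $\|X-X^\star\|_F\le c$, rescale the three vectors of each component to equal norms without changing their tensor product, and call the result $X'$. The scaling factors are close to one, $X'\in\mathcal N_{[r]}$, and $B$ and $\nabla B$ vanish at $X'$. By strong convexity,
$$\Delta(X)=\Delta(X')\le2\|\nabla\Phi(X')\|_F^2\le C\|\nabla\Phi(X)\|_F^2 .$$
In this neighborhood we also have $\|\nabla^2\Phi\|\le C$ and $\|\nabla\Phi\|_F\le C\|T(X)-T^\star\|_F\le C\sqrt\Delta$.

Hence $\Delta$ decays like $e^{-ct}$, for both the flow and gradient descent, while the trajectory stays in the neighborhood. The remaining path has length at most $C\varepsilon$, so the trajectory never leaves, and it converges. The rescaled limit minimizes $G_{[r]}$ on $\mathcal N_{[r]}$ and therefore equals $X^\star$. ∎

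### C.4 Proof of Lemma 4

The form $R$ is linear in each coordinate, so $\nabla R$ is divergence-free and its flow $\varphi_t$ preserves volume. Along the flow, $R$ is nondecreasing and $(|h|^2)'=6R(h)$.

Let $\mathcal B$ be the set of points in a fixed ball about the origin whose forward orbits have $R\le0$. These orbits stay in the ball. So $\varphi_1(\mathcal B)$ is a subset of $\mathcal B$ with the same finite volume, and
$$\int_{\mathcal B}R\circ\varphi_1=\int_{\varphi_1(\mathcal B)}R=\int_{\mathcal B}R .$$
But $R\circ\varphi_1>R$ outside the null set $\{\nabla R=0\}$. Thus $\mathcal B$ is null, and $R$ becomes positive along almost every orbit.

In the time variable given by $ds=|h|\,d\tau$, the direction $\hat h=h/|h|$ follows the gradient ascent of $R$ on the sphere. So $R(\hat h)$ is nondecreasing. Once it is positive, the equation $|h|'=3R(\hat h)|h|^2$ forces blow-up in finite time. Moreover $s\to\infty$ at the blow-up, because $\frac d{ds}\log|h|=3R(\hat h)$ is bounded.

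Every gradient trajectory of a real-analytic function on the sphere converges to a critical point (Łojasiewicz 1984). For a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al. 2019). Applied to the time-one map on the sphere, this excludes, for almost every initial point, limits whose Riemannian Hessian has a positive eigenvalue. ∎
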